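# Super-Resolution via a Finite Blaschke Product

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a finite signed measure lives on a lattice of span $\Delta\le 1$, that its support has Rayleigh index at most $R$, and that its Fourier transform is known on $[-\Omega,\Omega]$ up to an error in $L_2$. Donoho proved that for $\Omega>4\pi$ the measure can be recovered stably, with noise amplification of order at most $\Delta^{-4R-1}$. We give a short, self-contained proof. It works for every $\Omega>2\pi$ and gives the order $\Delta^{-2R+1}$, which matches Donoho's lower bound, with an explicit constant. The argument estimates one integral of a rational function in three ways, using Parseval's relation and a single residue. It requires no interpolation theorem and no inequality of Ingham type.

**Key Words and Phrases.** Super-Resolution. Rayleigh index. Modulus of continuity. Nonharmonic Fourier series. Blaschke products.

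## 1 Introduction

Fix a span $0<\Delta\le1$, and let $\mu=\sum_k\alpha_k\delta_{k\Delta}$ be a signed measure with $(\alpha_k)\in l_1$. Write

$$\hat\mu(\omega)=\sum_k\alpha_ke^{-i\omega k\Delta},\qquad \|\mu\|_2=\Big(\sum_k|\alpha_k|^2\Big)^{1/2}.$$

If $\Omega<\pi/\Delta$, the values of $\hat\mu$ on $[-\Omega,\Omega]$ do not determine $\mu$. Donoho [8] showed that a local sparsity condition restores both uniqueness and stability.

### 1.1 The stability problem

We use the following notions from [8].

**Definition 1** *The* **Rayleigh index** *of a nonempty discrete set is the least $r>0$ such that no interval $[t,t+r)$ contains more than $r$ of its points. The class $\mathcal S(R,\Delta)$ consists of the zero measure and the measures $\mu$ as above whose support has Rayleigh index at most $R$.*

If $r$ has this property, so does $\lfloor r\rfloor$. The index is therefore an integer, and we take $R$ to be a positive integer throughout. In [8] the support is also required to have upper uniform density less than one. Our results hold with or without that requirement.

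**Definition 2** *The* **modulus of continuity** *is*

$$\Lambda(\epsilon,\mathcal S(R,\Delta),\Omega)=\sup\big\{\|\mu_1-\mu_2\|_2:\ \mu_i\in\mathcal S(R,\Delta),\ \|\hat\mu_1-\hat\mu_2\|_{L_2[-\Omega,\Omega]}\le\epsilon\big\}.$$

The main theorem of [8], numbered Theorem 2 there, states that

$$\Lambda(\epsilon,\mathcal S(R,\Delta),\Omega)\le \Delta^{-4R-1}\cdot C(R,\Omega)\cdot\epsilon\qquad\text{for }\Omega>4\pi. \tag{1}$$

The journal version has the exponent $2R+1$; see the account in [7].

The span is understood to be small in [8]. Some upper limit such as our $\Delta\le1$ is necessary in (1), because a single atom gives $\Lambda\ge\epsilon/\sqrt{2\Omega}$ for every $\Delta$.

### 1.2 Earlier approaches

We know of three routes to estimates of this kind.

1. Donoho [8] enlarges the support to a symmetric infinite set and constructs an entire function vanishing on it. Three estimates for that function control a mollified Lagrange series. The Riesz–Thorin theorem, duality and a rescaling then give (1).

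2. Baiocchi, Komornik and Loreti [2] and Avdonin and Moran [1] extend the inequalities of Ingham [11] and Beurling to clustered frequencies, by passing to divided differences. The elementary approach to this theory [12] splits the frequencies into separated subsequences and applies Ingham's inequality to each. It then adds frequencies by Haraux's method and convolves biorthogonal functions, following Kahane. To reach a bound like (1), one must also undo the divided differences and keep the constants uniform over all supports.

3. Demanet and Nguyen [7] obtain the exponent $2R-1$ for measures with $R$ atoms in all, and ask about Donoho's larger class. Sharp exponents for Fourier matrices with clustered nodes appear in Batenkov, Demanet, Goldman and Yomdin [4], Li and Liao [14], Li [13], and Chen, Lin and Zhang [6]. These bounds depend on the total number of nodes, or assume well separated clusters. The most recent, [6], uses auxiliary nodes and periodic Lagrange interpolation.

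### 1.3 Results

**Theorem 1** *Let $\Omega>2\pi$ and $0<\Delta\le1$. Then*

$$\Lambda(\epsilon,\mathcal S(R,\Delta),\Omega)\le\Delta^{-2R+1}\cdot\beta(R,\Omega)\cdot\epsilon, \tag{2}$$

*where, with $h=4R/(\Omega-2\pi)$,*

$$\beta(R,\Omega)=2h\,(1+4h^2)^{R-1/2}\,e^{4\pi h}\left(\frac{2\Omega(\Omega+2\pi)}{\Omega-2\pi}\right)^{1/2}.$$

Since $\Delta^{-2R+1}\le\Delta^{-2R-1}\le\Delta^{-4R-1}$, this contains (1), as well as the bound with exponent $2R+1$. The ingredients are set out in sections 2 and 3 and assembled in section 4.1. One counting estimate is deferred to section 5.

Neither the exponent nor the number $2\pi$ can be lowered. This is essentially in [8, Theorems 1c and 3], and we include a short verification in section 4.2.

**Theorem 2** *a. For every $\Omega>0$,*

$$\Lambda(\epsilon,\mathcal S(R,\Delta),\Omega)\ge (4R\Omega)^{-1/2}\Big(\frac{2}{\Omega\Delta}\Big)^{2R-1}\epsilon .$$

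*b. If $0<\Omega<2\pi$ and $1/(2\Delta)$ is an integer, then $\Lambda(\epsilon,\mathcal S(R,\Delta),\Omega)=\infty$ for every $\epsilon>0$.*

### 1.4 Interpretation of the proof

Let $\nu$ have finitely many atoms. The damped transform $e^{-h\omega}\hat\nu(\omega)$, $\omega\ge0$, is the spectrum of a rational function $F$. A Blaschke product $B$ turns $F$ into a second rational function $G=B\overline F$, which has the same modulus on the real line and again has only positive frequencies.

The function $G$ does two jobs. First, the phases of $F$ and $G$ add up to the phase of $B$, so the mean frequency of $F$ is at most $\sup|B'|$. Sparsity makes this number smaller than the width of the observed band, and hence a fixed share of the energy is observed. Second, the values of $G$ at the zeros of $B$ give the masses of $\nu$, up to explicit factors. Hence the energy controls the masses.

## 2 Sparse Finite Sets

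**Definition 3** *A finite set $\{t_1,\dots,t_n\}\subset\mathbf R$ is* **$(R,\Delta)$-sparse** *if*

$$|t_j-t_k|\ge\Delta\qquad(j\ne k), \tag{3}$$

$$\#\{k: t_k\in J\}\le 2|J|+2R\qquad\text{for every closed interval }J. \tag{4}$$

Here $|J|\ge0$ is the length of $J$. We shall see that every finite part of the support of $\mu_1-\mu_2$ is of this kind when $\mu_i\in\mathcal S(R,\Delta)$.

The positions of the points enter the proof through just two quantities. For $h>0$, put

$$P(x)=\sum_{k}\frac{2h}{(x-t_k)^2+h^2},\qquad Q_k=\prod_{j\ne k}\Big(1+\frac{4h^2}{(t_j-t_k)^2}\Big).$$

**Lemma 1** *For an $(R,\Delta)$-sparse set with $0<\Delta\le1$, and for all real $x$ and all $k$,*

$$P(x)\le4\pi+\frac{4R}{h},\qquad Q_k\le(1+4h^2)^{2R-1}e^{8\pi h}\,\Delta^{-4R+2}.$$

The proof, a comparison with an arithmetic progression, is in section 5.

## 3 Super-resolution for Finite Sets

The next inequality holds for arbitrary distinct real points $t_1,\dots,t_n$.

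**Lemma 2** *Let $\nu=\sum_{k=1}^n a_k\delta_{t_k}$, with complex $a_k$, and let $h>0$. If $P(x)\le M<2\Omega$ for all real $x$, then*

$$\Big(\frac1M-\frac1{2\Omega}\Big)\sum_k\frac{|a_k|^2}{4h^2Q_k}\le\int_{-\Omega}^{\Omega}|\hat\nu(\omega)|^2d\omega .$$

**Proof.** Replacing $a_k$ by $a_ke^{i\Omega t_k}$ translates $\hat\nu$ by $\Omega$, so we may take the band to be $[0,2\Omega]$. Put $z_k=t_k+ih$ and

$$B(z)=\prod_k\frac{z-z_k}{z-\bar z_k},\qquad F(z)=\sum_k\frac{a_k}{z-\bar z_k},\qquad G(z)=B(z)\sum_k\frac{\bar a_k}{z-z_k}.$$

On the real line,

$$|B|=1,\qquad B'/B=iP,\qquad G=B\overline F. \tag{5}$$

The zeros of $B$ cancel the poles $z_k$ in the formula for $G$. Thus $G$ has at most simple poles, at the $\bar z_k$, and it vanishes at infinity. Like $F$, it is therefore a linear combination of the functions

$$\frac1{x-\bar z_k}=-i\int_0^\infty e^{-h\omega}e^{-i\omega t_k}e^{i\omega x}\,d\omega .$$

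Hence

$$F(x)=\int_0^\infty f(\omega)e^{i\omega x}d\omega,\qquad G(x)=\int_0^\infty g(\omega)e^{i\omega x}d\omega,$$

where $f$ and $g$ decay exponentially and $f(\omega)=-ie^{-h\omega}\hat\nu(\omega)$. We estimate the finite integral

$$E=\frac1{2\pi}\int_{\mathbf R}P|F|^2dx=\frac1{2\pi}\int_{\mathbf R}P|G|^2dx$$

in three ways.

First, $P\le M$ and Parseval's relation give

$$E\le M\int_0^\infty|f|^2d\omega . \tag{6}$$

Second, (5) gives $G'\overline G=iP|F|^2+\overline{F'}F$. Taking imaginary parts, we get $P|F|^2=\Im(F'\overline F)+\Im(G'\overline G)$. By Parseval's relation again,

$$E=\int_0^\infty\omega|f|^2d\omega+\int_0^\infty\omega|g|^2d\omega\ \ge\ 2\Omega\int_{2\Omega}^\infty|f|^2d\omega . \tag{7}$$

Third, $G$ has no poles in the closed upper half-plane, so the residue at $z_k$ gives Poisson's formula

$$G(z_k)^2=\frac1{2\pi}\int_{\mathbf R}G(x)^2\,\frac{2h}{(x-t_k)^2+h^2}\,dx .$$

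Take absolute values and sum over $k$ to obtain $\sum_k|G(z_k)|^2\le E$. From the definitions, $G(z_k)=\bar a_kB'(z_k)$ and $|B'(z_k)|^2=1/(4h^2Q_k)$. Therefore

$$\sum_k\frac{|a_k|^2}{4h^2Q_k}\le E. \tag{8}$$

By (6), (7) and $|f|\le|\hat\nu|$,

$$\frac EM-\frac E{2\Omega}\le\int_0^{2\Omega}|f|^2d\omega\le\int_0^{2\Omega}|\hat\nu|^2d\omega .$$

Together with (8), this proves the lemma. ∎

## 4 Proofs for Section 1

### 4.1 Main Result

Let $\mu_1,\mu_2\in\mathcal S(R,\Delta)$ and $\nu=\mu_1-\mu_2$. Suppose the support of $\mu_i$ has Rayleigh index $r\le R$. A closed interval $J$ is covered by $\lfloor|J|/r\rfloor+1$ intervals of the form $[t,t+r)$, so it contains at most $|J|+R$ atoms of $\mu_i$. Consequently the restriction $\nu_N$ of $\nu$ to $[-N,N]$ has $(R,\Delta)$-sparse support.

Take $h=4R/(\Omega-2\pi)$. By Lemma 1 we may apply Lemma 2 with $M=\Omega+2\pi<2\Omega$. For this choice,

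$$\frac1M-\frac1{2\Omega}=\frac{\Omega-2\pi}{2\Omega(\Omega+2\pi)} .$$

Inserting the bound for $Q_k$ from Lemma 1 gives

$$\|\nu_N\|_2\le\Delta^{-2R+1}\,\beta(R,\Omega)\,\|\hat\nu_N\|_{L_2[-\Omega,\Omega]} .$$

The masses of $\nu$ are summable, so $\hat\nu_N\to\hat\nu$ uniformly and $\|\nu_N\|_2\to\|\nu\|_2$ as $N\to\infty$. The inequality passes to $\nu$, and Theorem 1 follows. ∎

### 4.2 Proof of Theorem 2

As in [8, Section 7.4], we use the finite differences $\nu=\sum_{k=0}^n(-1)^k\binom nk\delta_{k\tau}$. Here $|\hat\nu(\omega)|=|2\sin(\omega\tau/2)|^n$, and $\|\nu\|_2\ge2^n/\sqrt{n+1}$ by the Cauchy–Schwarz inequality. If the positive and negative parts of $\nu$ belong to $\mathcal S(R,\Delta)$, then scaling the masses gives

$$\Lambda\ge\frac{\epsilon}{\sqrt{2\Omega(n+1)}}\Big(\max_{|\omega|\le\Omega}|\sin(\omega\tau/2)|\Big)^{-n}.$$

For part a, take $\tau=\Delta$ and $n=2R-1$. Each part has $R$ atoms, and the maximum is at most $\Omega\Delta/2$.

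For part b, take $\tau=1/2$. The two parts are supported on finite subsets of $\mathbf Z$ and $\mathbf Z+1/2$, so they have Rayleigh index 1. The maximum is $\sin(\Omega/4)<1$, and we let $n\to\infty$. ∎

## 5 Proof for Section 2

We prove Lemma 1. Fix $x$, and list its distances to the points $t_k$ as $d_1\le\dots\le d_n$. The interval $[x-d_j,x+d_j]$ contains at least $j$ points, so (4) gives $j\le4d_j+2R$. That is,

$$d_{2R+m}\ge m/4\qquad(1\le m\le n-2R).$$

Each of the $2R$ nearest points contributes at most $2/h$ to $P(x)$. Comparing the remaining terms with an integral,

$$P(x)\le\frac{4R}h+\int_0^\infty\frac{2h\,ds}{(s/4)^2+h^2}=\frac{4R}h+4\pi .$$

Now take $x=t_k$. The distance $d_1=0$ does not occur in $Q_k$, and all the others are at least $\Delta$ by (3). Hence

$$Q_k\le\Big(1+\frac{4h^2}{\Delta^2}\Big)^{2R-1}\prod_{m=1}^\infty\Big(1+\frac{64h^2}{m^2}\Big).$$

By Euler's formula the infinite product equals $\sinh(8\pi h)/(8\pi h)$, which is at most $e^{8\pi h}$. Finally, $1+4h^2/\Delta^2\le(1+4h^2)/\Delta^2$ because $\Delta\le1$. ∎

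## 6 Discussion

### 6.1 The Optimal Exponent

Section 9.1 of [8] asks for the exponent $e(R)$ governing the minimax recovery error $E^*(\epsilon)$ over $\mathcal S(R,\Delta)$. One has the standard bounds

$$\tfrac12\Lambda(2\epsilon)\le E^*(\epsilon)\le\Lambda(2\epsilon).$$

For the upper bound, choose any member of the class that is consistent with the data. For the lower bound, consider the data $(\hat\mu_1+\hat\mu_2)/2$. Theorems 1 and 2 thus give $e(R)=2R-1$ for each fixed $\Omega>2\pi$. We have not treated the endpoint $\Omega=2\pi$.

This exponent and this threshold are what the theory of divided differences [1, 2] would lead one to expect, and we claim no priority for them. The contribution here is the proof.

### 6.2 Relation to Other Work

The ingredients of Lemma 2 are classical.

- Studying exponentials through damping, the Hardy space and a Blaschke product is the method of Hruščëv, Nikol'skii and Pavlov [10].
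- The map $F\mapsto B\overline F$ is the usual conjugation on the model space $H^2\ominus BH^2$.
- Inequality (8) is an elementary finite case of the estimate behind the interpolation theorem of Shapiro and Shields [15].
- Inequality (6) and the identity in (7) give a Bernstein inequality for half a derivative. For Bernstein inequalities in terms of $B'$, see Borwein and Erdélyi [5], Dyakonov [9], and Baranov and Zarouf [3].
- Discarding the unobserved frequencies by means of a weight that is negative there goes back to Ingham [11]. In effect our weight is $(2\Omega-\omega)e^{-2h\omega}$.

We have not found in the literature the combination used here, in which the one integral $E$ bounds both the masses and the unobserved energy. That combination removes the constructions listed in section 1.2. The support is never enlarged, split into separated subsequences, or grouped into clusters. No bandlimited interpolant is built, and no theorem about separated frequencies is needed as a starting point.

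The longer arguments do give other information. Donoho's yields $l_p$ inequalities for $p\ne2$, and [1, 2] give two-sided estimates. Neither is part of the statement (1).

### 6.3 The Role of the Lattice

The lattice was used only through the separation (3), and that only to bound $Q_k$. Theorem 1 therefore holds for measures off the lattice, provided the union of the two supports is $\Delta$-separated.

Something remains even without separation. Let $\Omega>2\pi$ and $h=4R/(\Omega-2\pi)$, and let $\nu$ be a finite measure whose support satisfies (4). Eliminating $E$ between (6) and (7), and truncating as in section 4.1, gives

$$\int_{-\Omega}^\infty e^{-2h(\omega+\Omega)}|\hat\nu(\omega)|^2d\omega\le\frac{2\Omega}{\Omega-2\pi}\int_{-\Omega}^{\Omega}|\hat\nu(\omega)|^2d\omega .$$

For real $\nu$ the function $|\hat\nu|$ is even, so its $L_2$ norm on $[-\Omega,\Omega]$ controls its $L_2$ norm on every larger band $[-\lambda\Omega,\lambda\Omega]$. This is the case $p=2$, $\Omega>2\pi$ of the inequality proposed in [8, Section 9.3]. The constant obtained in this way grows exponentially in $\lambda$, whereas polynomial growth is suggested there.
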